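# Camouflage by chance — lattice hardness of tracking faint, high-dimensional curves in Poisson clutter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling algorithms track curves through clutter by maintaining many hypotheses, but their cost climbs steeply with the dimension of the shape-space. We show that, in a wide range of conditions, no algorithm avoids this cost unless worst-case lattice problems are easy for quantum computers. The setting is stable second-order Gaussian dynamics with isotropic noise, random Gaussian measurement vectors, and Poisson clutter in which each single measurement is faint. There the exact Bayesian filter can be accurate to the precision of the feature detector, while every polynomial-time tracker does asymptotically no better than ignoring the video. The number of measurements needed for efficient tracking can exceed the number needed by the exact filter by any fixed power of the dimension. The proof conceals a periodic pattern, which encodes a lattice problem, inside clutter that is statistically almost Poisson.

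## 1 The cost of tracking in clutter

This paper asks whether the posterior distribution for a curve moving through clutter can be computed at reasonable cost. Isard and Blake (1998) observed that clutter makes the posterior multi-modal, and that both numerical integration and exact data-association have exponential complexity. Their CONDENSATION algorithm samples instead, and succeeded in shape-spaces of 6 to 12 dimensions. One might hope that a better sampler, or some quite different method, would succeed in dimension $m$ at cost polynomial in $m$.

Under a standard assumption about lattices, that hope fails for their own clutter model. Suppose that $M$ normals are searched in each frame. Clutter has density $\lambda$, the true feature is detected with probability $p$ and precision $\sigma$, and the unpredictable part of the motion has size $b$ per frame. Take the dynamics to be stable, with bounded memory and isotropic noise, and the measurement vectors to be independent Gaussians. With all parameters polynomially bounded in $m$, we prove the following.

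1. The exact filter has error $O(\sigma)$ once $Mp^2\ge Cm(p+\lambda\sigma)\log m$.
2. An efficient tracker carrying one hypothesis has error at most $\sigma$, with high probability, once $Mp^2\ge Cm(p\sqrt m+\lambda b)\log m$.
3. Suppose measurements are *faint*, meaning $p^2\le\lambda\sigma m^{-\epsilon}$ for some fixed $\epsilon>0$. If $Mp^2\le\lambda b\,m^{-\epsilon}$ then, under the lattice assumption, no efficient tracker improves appreciably on the prior mean.

The exact filter therefore contends only with clutter within $\sigma$ of the curve. An efficient tracker contends with all the clutter within $b$ of it, and $b/\sigma$ may be any power of $m$.

### 1.1 Sampling algorithms and dimension

Bickel et al. (2008) proved that the weights of the basic particle filter collapse in high dimension. That is a statement about one algorithm, and localised filters avoid the collapse when the model has suitable spatial mixing (Rebeschini and van Handel, 2015). Other work asks when even the exact filter loses its target (McCulloch and Nahum, 2026). Our concern is with cases in which the exact filter succeeds and every efficient algorithm fails.

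### 1.2 Data-association and complexity

Finding the largest consistent set of features, the aim of RANSAC (Fischler and Bolles, 1981), is NP-hard (Chin et al., 2018). The hard instances are specially designed, however, and need not resemble random clutter. Posterior sampling is intractable for certain cryptographically constructed priors (Gupta et al., 2024), whereas our prior is Gaussian.

The nearest statistical results concern linear regression with a majority of outliers (Diakonikolas et al., 2021; Diakonikolas et al., 2025). Their lower bounds apply to restricted classes, such as statistical query algorithms. Brennan and Bresler (2020) treat unrestricted algorithms for robust sparse problems, starting from average-case conjectures. We know of no earlier proof, from a worst-case assumption, that tracking in Poisson clutter is hard on typical data.

### 1.3 Periodic backgrounds and random ones

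Against a picket fence, each normal reveals the position of the curve only modulo the spacing of the fence. That is the "continuous learning with errors" problem of Bruna et al. (2021), who proved it as hard as worst-case lattice problems, following Regev (2009). It has since been applied to periodic neurons (Song et al., 2021), Gaussian mixtures (Gupte et al., 2022) and halfspaces (Tiegel, 2023).

Poisson clutter has no periodicity, and the new step is to dispose of it. Each normal receives its own fence, with a random spacing that is withheld from the tracker. One picket lies on the true curve whatever the spacing. The others are smeared out by the uncertainty in the spacing and disappear into the background.

## 2 Models of motion and observation

### 2.1 Dynamical model

The shape vector $\mathbf X_t\in\mathbb R^m$ obeys

$$\mathbf X_t=A_1\mathbf X_{t-1}+A_2\mathbf X_{t-2}+b\,\mathbf w_t,\qquad \mathbf X_0=\mathbf X_{-1}=0,\tag{1}$$

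where the $\mathbf w_t$ are independent $N(0,I/m)$ vectors and $\|A_1\|,\|A_2\|\le2$. Thus $\mathbf X_t=b\sum_{k=1}^t\Psi_{t-k}\mathbf w_k$ for matrices $\Psi_k$ with $\Psi_0=I$. The dynamics are assumed stable with *memory* $D\ge1$, meaning that $\|\Psi_k\|\le De^{-k/D}$ for all $k$. Writing $r_t^2=\mathcal E|\mathbf X_t|^2$, it follows that

$$b^2\le r_t^2\le 2D^3b^2,\qquad \sum_k\|\Psi_k\|\le2D^2.\tag{2}$$

A tracker that ignores the video and reports the prior mean has mean square error $r_t^2$.

### 2.2 Observation model

In a linear shape-space, the displacement of the curve along a fixed normal $j$ is a linear function $\mathbf h_j\cdot\mathbf X_t$. We take $\mathbf h_1,\dots,\mathbf h_M$ to be independent $N(0,I)$ vectors, drawn once and used in every frame. This idealises a generic shape-space. It arises if the shape matrix has independent Gaussian entries and different normals involve disjoint sets of control points. With this scaling $|\mathbf X|$ is the root-mean-square normal displacement.

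On normal $j$ at time $t$ there is an unlabelled set of features. It contains a Poisson process of density $\lambda$ on the line. With probability $p$ it also contains the true feature, at $\mathbf h_j\cdot\mathbf X_t$ plus an $N(0,\sigma^2)$ error. All these choices are independent. The observation density relative to pure clutter is then

$$\prod_{j=1}^M\Big(1-p+\frac{p}{\sqrt{2\pi}\,\sigma\lambda}\sum_{z\text{ on normal }j}\exp-\frac{(z-\mathbf h_j\cdot\mathbf X_t)^2}{2\sigma^2}\Big),$$

a product of densities of the form given in equation (13) of Isard and Blake (1998). A *video* consists of the $\mathbf h_j$ together with the features in frames $1,\dots,T$.

### 2.3 Computational model

All statements are for large $m$. The parameters $M,T,D,\lambda,b,\sigma,p$ may vary with $m$ but lie between $m^{-a}$ and $m^a$ for a fixed $a$, and $\sigma\le b$. In the theorems $C$ is a sufficiently large constant depending on $a$. A quantity is *negligible* if it is eventually smaller than every inverse power of $m$. By Gaussian concentration, the following hold for all $t\le T$ and all $j$, except with negligible probability:

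$$\tfrac12\le|\mathbf w_t|\le2,\qquad |\mathbf X_t|\le r_t\log m,\qquad |\mathbf h_j\cdot\mathbf X_t|\le r_t\log^2m.\tag{3}$$

Algorithms may be randomised and may depend arbitrarily on $m$ and the model parameters. In particular they know the dynamics and the initial state. They can read the features in any interval of length $l$ on a normal at cost $1+\lambda l$. An algorithm is *efficient* if its size and cost are polynomial in $m$. As in Bruna et al. (2021), real numbers are held to polynomially many bits and rounding at that precision is ignored.

## 3 When tracking is possible

### 3.1 The exact filter

**Theorem 1 (Exact filter)** *If $Mp^2\ge Cm(p+\lambda\sigma)\log m$, then the posterior mean of $\mathbf X_t$ has mean square error at most $5\sigma^2$ at every time $t$. The same bound is attained by a search of cost $2^{O(m\log m)}$. That search also distinguishes a single frame from pure clutter, with negligible probability of error.*

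### 3.2 A tracker with a single hypothesis

Figure 1 describes a tracker built on the validation gate (Bar-Shalom and Fortmann, 1988). The gate is narrowed in stages, in the spirit of graduated non-convexity (Blake and Zisserman, 1987).

> **Iterate**, starting from $\hat{\mathbf X}_0=\hat{\mathbf X}_{-1}=0$. Round $\mathbf x$ to the grid $\frac{\sigma}{4\sqrt m}\mathbb Z^m$ after every assignment.
>
> 1. **Predict** $\mathbf x=A_1\hat{\mathbf X}_{t-1}+A_2\hat{\mathbf X}_{t-2}$. Let $s$ be the least number of the form $4\sigma2^i$ that is at least $20b$.
> 2. **Correct.** With $\nu=z-\mathbf h_j\cdot\mathbf x$ for each feature $z$ on normal $j$, add to $\mathbf x$ the vector
> $$\mathbf c(\mathbf x,s)=\frac1{Mp}\sum_j\mathbf h_j\sum_{z:\,|\nu|\le s}\nu .$$
> 3. **Narrow.** If $s>4\sigma$, halve $s$ and return to step 2. Otherwise report $\hat{\mathbf X}_t=\mathbf x$.

Figure 1: **The gated tracker.**

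**Theorem 2 (Gated tracker)** *If $Mp^2\ge Cm(p\sqrt m+\lambda b)\log m$ then, with probability at least $1-e^{-m/3}$, the gated tracker satisfies $|\hat{\mathbf X}_t-\mathbf X_t|\le\sigma$ for all $t\le T$.*

Both theorems are proved in appendix A by standard concentration arguments. They set the scale for the lower bounds, which are the main results.

## 4 When tracking is intractable

### 4.1 Lattice problems

The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors in a given $n$-dimensional lattice, the longest being as short as possible. The first assumption below is a standard one in lattice cryptography, and the second is its exponential form.

**Assumption L.** No family of polynomial-size quantum circuits approximates SIVP within a polynomial factor, in the worst case, for infinitely many $n$.

**Assumption E.** The same holds for circuits of size $2^{o(n)}$.

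For a secret unit vector $\mathbf u\in\mathbb R^n$, a *periodic sample* is a pair $(\mathbf y,\xi)$ with

$$\mathbf y\sim N(0,I_n),\qquad \xi=\sqrt n\;\mathbf y\cdot\mathbf u+\beta e \pmod 1,\tag{4}$$

where $e$ is an independent standard normal variate. In a *null sample*, $\xi$ is instead uniform and independent of $\mathbf y$. We use the main theorem of Bruna et al. (2021).

**Theorem 3 (Bruna, Regev, Song and Tang)** *Fix $c>0$ and let $\beta=n^{-c}$. Suppose an oracle distinguishes, with inverse-polynomial advantage, polynomially many periodic samples sharing a uniformly random secret from null samples. Then a polynomial-time quantum algorithm using that oracle approximates SIVP in dimension $n$ within a polynomial factor.*

Their Gaussians have variance $1/2\pi$. Equation (4) is thus their problem with frequency $\sqrt{2\pi n}$, which exceeds the required $2\sqrt n$.

### 4.2 Tracking

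Fix any $\epsilon>0$. The lower bounds require faint measurements and a bound on memory:

$$p^2\le\lambda\sigma\,m^{-\epsilon},\qquad D\le m^{\epsilon/20}.\tag{5}$$

**Theorem 4 (No efficient tracker)** *Suppose that assumption L and (5) hold, and that $Mp^2\le\lambda b\,m^{-\epsilon}$. Then, for any $t\le T$, every efficient algorithm that computes $\hat{\mathbf X}_t$ from the first $t$ frames has*

$$\mathcal E|\hat{\mathbf X}_t-\mathbf X_t|^2\ge(1-o(1))\,r_t^2 .$$

*If $\epsilon\ge4$ and assumption E holds, this extends to algorithms of size and cost $2^{o(m)}$.*

For bounded memory and $\lambda b\ge p\sqrt m$, theorems 2 and 4 locate the number of normals needed for efficient tracking to within a factor $O(m^{1+\epsilon}\log m)$.

### 4.3 Detection

For the task of noticing that an object is present, the upper and lower bounds are much closer.

**Theorem 5 (No efficient detector)** *Suppose that assumption L and (5) hold, and that $TMp^2\le\lambda b\,m^{-\epsilon}$. Then every efficient algorithm has advantage $o(1)$ in distinguishing the video from a video of pure clutter. If $\epsilon\ge4$ and assumption E holds, this extends to size and cost $2^{o(m)}$.*

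*Conversely, if $TMp^2\ge(p+\lambda bD^{3/2})m^{\epsilon}$, then counting features distinguishes the two with probability of error $o(1)$.*

So for faint measurements, bounded memory and $\lambda b\ge p$, merely counting features is the best efficient detector, up to an arbitrarily small power of $m$ in the amount of data.

## 5 The camouflage construction

The proofs replace true frames by artificial ones. Set

$$n=\min(m,\lfloor m^{\epsilon/4}\rfloor),\qquad L=\lceil4D^{3/2}\sqrt n\log^2m\rceil,\qquad\beta=n^{-c},$$

with $c$ fixed and large enough that $\beta\le\sigma/(8b)$. Figure 2 defines two kinds of artificial frame. In a *locked* frame one tooth of a comb lies on the curve. In a *free* frame the comb has a random phase.

> Let $\rho=|\mathbf w_t|$. If $\rho\notin[\frac12,2]$, output pure clutter. Otherwise, independently on each normal $j$:
>
> 1. **Space.** Draw $\theta$ uniformly from $[1,1+1/n]$ and put $\tau=\theta\rho b/\sqrt n$.
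> 2. **Phase.** For a locked frame, let $\zeta$ be the fractional part of $\mathbf h_j\cdot\mathbf X_t/\tau+\beta e$, with $e\sim N(0,1)$. For a free frame, draw $\zeta$ uniformly from $[0,1)$.
> 3. **Plant.** Draw $\eta'\sim N(0,\sigma^2/2-\tau^2\beta^2)$. For each $i=-L,\dots,L$, independently with probability $p$, place a feature at $\tau(\zeta+i)+\eta'$ plus an independent $N(0,\sigma^2/2)$ error.
> 4. **Conceal.** Add Poisson clutter of density $\lambda$ and output the unlabelled features.

Figure 2: **Locked and free frames.** *The variance in step 3 is positive because $\tau\beta\le\sigma/2$.*

Appendix B shows that locked frames are statistically close to true frames, and free frames to pure clutter. This holds even for an observer who knows the trajectory. Appendix C shows that telling locked frames from free ones would solve a lattice problem, and deduces theorems 4 and 5.

## 6 Applying the theorems

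Take $D$ bounded and $M=m^{1.2}$, and let $b/\sigma$ be any power of $m$ from $m^{1.2}$ upwards.

### 6.1 Certain detection in dense clutter

Let $p=1$ and $\lambda\sigma=m^{0.1}$. Theorem 1 applies, and so does theorem 4 with $\epsilon=0.1$. The true feature is present on every normal and the exact filter has error $O(\sigma)$. Under assumption L every efficient tracker, though given the exact initial state, has root-mean-square error at least $(1-o(1))b$. This includes CONDENSATION with polynomially many samples and any efficiently computable importance function.

### 6.2 Uncertain detection in sparse clutter

Let $p=m^{-0.1}$ and $\lambda\sigma=m^{-0.15}$. Both theorems apply again, with $\epsilon=0.05$. Now a window of a few $\sigma$ about the true curve rarely contains clutter, and a feature found there is nearly always genuine. A correct hypothesis is easy to confirm but, under assumption L, cannot be found efficiently.

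## 7 Conclusions

Under assumption L, Poisson clutter can hide a faint, high-dimensional object from every efficient algorithm while leaving it plainly visible to the exact filter. For efficient algorithms the governing quantity is $\lambda b$ rather than $\lambda\sigma$. Within the regime of theorem 4, sharpening the feature detector is therefore of no use to them, whereas a sufficiently accurate dynamical model restores tracking.

Several questions remain. First, the lower bounds need faint measurements. They do not cover constant $p$ together with constant $\lambda\sigma$, where our bound on the visibility of a comb breaks down.

Secondly, a factor of about $m$ separates theorems 2 and 4. We expect theorem 2 to be nearer the truth, but have not proved it.

Finally, the results are asymptotic and concern random measurement vectors. They do not conflict with the success of sampling in a dozen dimensions, and shape-spaces with local structure may be easier.

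## References

Bar-Shalom, Y. and Fortmann, T. (1988). *Tracking and Data Association.* Academic Press.

Bickel, P., Li, B., and Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.

Blake, A. and Zisserman, A. (1987). *Visual Reconstruction.* MIT Press.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *Proc. Conf. on Learning Theory.*

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. In *Proc. ACM Symp. on Theory of Computing.* arXiv:2005.09595.

Chin, T.-J., Cai, Z., and Neumann, F. (2018). Robust fitting in computer vision: easy or hard? In *Proc. European Conf. on Computer Vision.*

Diakonikolas, I., Gao, C., Kane, D., Lafferty, J., and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. In *Advances in Neural Information Processing Systems.*

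Diakonikolas, I., Kane, D., Pensia, A., Pittas, T., and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. In *Advances in Neural Information Processing Systems.*

Fischler, M. and Bolles, R. (1981). Random sample consensus. *Commun. ACM*, 24, 381–395.

Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. *J. Computer and System Sciences*, 28, 270–299.

Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. In *Proc. Int. Conf. on Machine Learning.*

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *Proc. IEEE Symp. on Foundations of Computer Science.*

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer.

Isard, M. and Blake, A. (1998). CONDENSATION — conditional density propagation for visual tracking. *Int. J. Computer Vision*, 29, 1, 5–28.

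Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

McCulloch, E. and Nahum, A. (2026). Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25, 5, 2809–2866.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56, 6.

Song, M. J., Zadik, I., and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. In *Proc. Conf. on Learning Theory.* arXiv:2207.14030.

## A Correctness of the two trackers

In this appendix $c_0$ denotes positive absolute constants and $N$ a standard normal variate.

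### A.1 Proof of theorem 1

Take a $\sigma$-net of the ball of radius $r_t\log m$, with $e^{O(m\log m)}$ points. For a net point $\mathbf x$, let $Q(\mathbf x)$ count the features of frame $t$ within $\sigma$ of $\mathbf h_j\cdot\mathbf x$, summed over $j$.

Given $\mathbf X_t$, which is independent of the $\mathbf h_j$, this count is a sum of two independent variates. One is Poisson with mean $2M\lambda\sigma$. The other is binomial, with $M$ trials and success probability $p\,\pi(|\mathbf x-\mathbf X_t|)$, where

$$\pi(d)=P\big(|N|\le\sigma/\sqrt{\sigma^2+d^2}\big).$$

The function $\pi$ is decreasing, with $\pi(\sigma)>0.52$ and $\pi(2\sigma)<0.35$.

By Bernstein's inequality, $Q(\mathbf x)$ deviates from its mean by more than $Mp/12$ with probability at most $2\exp(-c_0Mp^2/(p+\lambda\sigma))$. For large $C$, the probability of such a deviation anywhere on the net is at most $e^{-m}$. If there is none and $\mathbf X_t$ lies in the ball, the maximiser of $Q$ is within $2\sigma$ of $\mathbf X_t$. The excluded events contribute negligibly to the mean square error, which is therefore at most $5\sigma^2$. The posterior mean does at least as well.

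The same deviation bound holds in pure clutter. Hence comparing $\max Q$ with $2M\lambda\sigma+Mp/4$ detects the object. ∎

### A.2 Proof of theorem 2

Outside an event of probability $(M+T+1)e^{-m/2}$, we have $|\mathbf w_t|\le2$ for all $t\le T$, and

$$|\mathbf h_j|\le2\sqrt m\ \text{ for all }j,\qquad \sum_j\mathbf h_j\mathbf h_j^T\preceq2MI.\tag{6}$$

Fix $t$ and condition on $\mathbf X_t$. Fix also a gate $s\in[4\sigma,40b]$, a unit vector $\mathbf a$, and a grid point $\mathbf x$ for which $\boldsymbol\Delta=\mathbf X_t-\mathbf x$ has length at most $s/4$. The quantity $Mp\;\mathbf a\cdot\mathbf c(\mathbf x,s)$ splits into two parts.

*True features.* The residual $\nu$ is Gaussian with variance $v=|\boldsymbol\Delta|^2+\sigma^2\le s^2/8$, and $\mathcal E[\mathbf h_j|\nu]=\boldsymbol\Delta\nu/v$. Each normal therefore contributes an independent term of mean $p\kappa\,\mathbf a\cdot\boldsymbol\Delta$, where

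$$\kappa=\mathcal E\big[N^2\,1\{N^2\le s^2/v\}\big]\in[0.95,1].$$

For $k\ge2$, the $k$th absolute moment of this term is at most $ps^k\,\mathcal E|N|^k\le ps^kk!/2$. By Bernstein's inequality, the sum deviates from its mean by more than $Mps/80$ with probability at most $2e^{-c_0Mp}$.

*Clutter.* Condition also on vectors $\mathbf h_j$ satisfying (6). For $0\le\gamma\le1/(2s\sqrt m)$, the logarithm of the moment generating function of the clutter part is

$$\lambda\sum_j\int_{-s}^s\big(\cosh(\gamma\nu\,\mathbf a\cdot\mathbf h_j)-1\big)\,d\nu\le2M\lambda s^3\gamma^2 .$$

Choose $\gamma=p/(sK)$ with $K=320(p\sqrt m+40\lambda b)$. The clutter part then exceeds $Mps/80$ in magnitude with probability at most $2\exp(-Mp^2/(160K))$.

Now take a union bound over times, gates, eligible grid points and a $\frac12$-net of unit vectors. There are $e^{O(m\log m)}$ cases. For large $C$, with probability at least $1-e^{-m/3}$, all the bounds above hold and give

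$$|\mathbf x+\mathbf c(\mathbf x,s)-\mathbf X_t|\le\frac s{80}+\frac s{20}=\frac s{16}.$$

Rounding adds at most $\sigma/8\le s/32$. Each correction thus turns an error of at most $s/4$ into one of at most $s/8$, and the last leaves at most $\sigma/2$.

If the two preceding estimates have that accuracy, the prediction has error at most $2b+2\sigma+\sigma/8\le5b$. This is at most a quarter of the first gate, so the result follows by induction on $t$. ∎

## B Concealment of the comb

The first lemma says that extra points, which we call *ghosts*, are hard to see when their average intensity is small. It uses the second moment method for mixtures (Ingster and Suslina, 2003).

**Lemma 6** *Let $\Pi$ be a Poisson process of density $\lambda$ on the line, and $\omega$ an independent random parameter. Given $\omega$, finitely many ghosts are placed independently of each other and of $\Pi$. The $k$th has sub-probability density $g_k^\omega$, the missing mass being the probability that it is absent. Put $G^\omega=\sum_kg_k^\omega$ and $\bar G=\mathcal E\,G^\omega$. If $\int(G^\omega)^2\le\lambda$ for all $\omega$, then*

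$$\chi^2\big(\mathrm{law}(\Pi\cup\text{ghosts})\,\|\,\mathrm{law}(\Pi)\big)\le\frac2\lambda\int\bar G^2 .$$

**Proof:** Write $p_k=\int g_k^\omega$. By the multivariate Mecke formula (Last and Penrose, 2017, chapter 4), the likelihood ratio given $\omega$ is

$$\Lambda^\omega(Z)=\sum_S\ \prod_{k\notin S}(1-p_k)\sum_{(z_k)_{k\in S}}\ \prod_{k\in S}\frac{g_k^\omega(z_k)}\lambda .$$

Here $S$ runs over sets of indices, and the $z_k$ are distinct points of $Z$. With $\omega'$ an independent copy of $\omega$, and $F$ the set of ghosts generated from $\omega$,

$$1+\chi^2=\mathcal E\,\Lambda^{\omega}(\Pi)\Lambda^{\omega'}(\Pi)=\mathcal E\,\Lambda^{\omega'}(\Pi\cup F).$$

Fix $F$ and $\omega'$, and group the terms of $\Lambda^{\omega'}$ according to which indices are assigned to points of $F$. On averaging over $\Pi$, each remaining index contributes a factor $(1-p_k)+p_k=1$. What is left is a sum over partial one-to-one assignments of points of $F$ to indices. Dropping the one-to-one restriction gives

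$$\mathcal E_\Pi\,\Lambda^{\omega'}(\Pi\cup F)\le\prod_{z\in F}\big(1+G^{\omega'}(z)/\lambda\big).$$

Averaging over the independent ghosts turns the right-hand side into

$$\prod_k\Big(1+\frac1\lambda\int g_k^\omega G^{\omega'}\Big)\le e^{x},\qquad x=\frac1\lambda\int G^\omega G^{\omega'}.$$

By the Cauchy–Schwarz inequality $x\le1$, so $e^x\le1+2x$. Finally $\mathcal E x=\lambda^{-1}\int\bar G^2$. ∎

**Lemma 7** *Assume (5), and for $\ell\le T$ put*

$$\delta_\ell=m^{0.3\epsilon}\sqrt{\ell Mp^2/(\lambda b)}.$$

*Replacing $\ell$ true frames by locked frames changes the joint law of the video and the $\mathbf w_t$ by at most $\delta_\ell$ in total variation. The same holds for replacing $\ell$ frames of pure clutter by free frames.*

**Proof:** Condition on all the $\mathbf h_j$ and $\mathbf w_t$, satisfying (3), and consider one normal in one frame. Any set of at most $2L+1$ teeth meets the hypothesis of lemma 6. Indeed $L^2=O(m^{0.4\epsilon}\log^4m)$, so by (5)

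$$\int(G^\omega)^2\le(2L+1)^2p^2/\sigma\le\lambda.$$

*Locked frames.* Let $i^*=\lfloor\mathbf h_j\cdot\mathbf X_t/\tau+\beta e\rfloor$ and $\eta=\tau\beta e+\eta'$. Tooth $i^*+k$ is centred at

$$\mathbf h_j\cdot\mathbf X_t+\eta+k\tau .$$

Since $1/\tau\le2\sqrt n/b$, equations (2) and (3) give $|i^*|\le L$ except with negligible probability. In the exceptional case, modify the construction to use tooth $i^*$ alone.

Given $\theta$, the variate $\eta$ is $N(0,\sigma^2/2)$, so it is independent of $\theta$. Tooth $i^*$ consequently has exactly the law of the true feature. Given $\eta$, it is independent of the other teeth and of the clutter.

Apply lemma 6 to those other teeth, conditionally on $\eta$, with $\omega=(\theta,e)$. There are at most $2L$ of them, and their offsets satisfy $0<|k|\le2L$. The spacing $\tau$ is uniform on an interval of length at least $b/(2n^{3/2})$, so $k\tau$ has density at most $2n^{3/2}/(b|k|)$. Therefore

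$$\sup\bar G\le\frac{4pn^{3/2}}b(1+\log2L),\qquad\int\bar G\le2Lp,$$

and

$$\chi^2=O\Big(\frac{p^2}{\lambda b}\,D^{3/2}n^2\log^3m\Big)=O\Big(\frac{p^2}{\lambda b}\,m^{0.575\epsilon}\log^3m\Big).\tag{7}$$

Adding the true feature to both processes, and averaging over $\eta$, cannot increase the divergence.

*Free frames.* All teeth are ghosts, and $\omega=(\theta,\zeta,\eta')$. Averaging over the uniform phase gives $\sup\bar G\le2p\sqrt n/b$, while $\int\bar G\le(2L+1)p$. So (7) holds again.

Relative entropy is at most $\chi^2$ and adds over the $\ell M$ conditionally independent feature sets. Pinsker's inequality now gives total variation $o(\delta_\ell)$. The negligible exceptions are absorbed, since $\delta_\ell$ is at least an inverse power of $m$. ∎

## C Reduction from the lattice problem

We argue under assumption L. Since $m$ is polynomially bounded in $n$, theorem 3 implies that efficient algorithms have negligible advantage in distinguishing periodic from null samples.

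When $\epsilon\ge4$ we have $n=m$. Every reduction below uses polynomially many samples and polynomially many calls to the given algorithm. The same proofs therefore give the statements under assumption E.

### C.1 Embedding periodic samples in a frame

We use a hybrid argument (Goldwasser and Micali, 1984), running backwards in time. Fix $1\le k_0\le t\le T$. For $k_0-1\le k\le t$, let $V_k$ be the video of $t$ frames in which frames before $k_0$ are true, frames $k_0,\dots,k$ are locked, and the rest are free.

**Lemma 8** *Under assumption L, the following hold uniformly for $k_0\le k\le t$.*

*(a) An efficient algorithm, given also $\mathbf w_1,\dots,\mathbf w_{k-1}$, has negligible advantage in distinguishing $V_k$ from $V_{k-1}$.*

*(b) If an efficient algorithm computes from $V_k$ a vector $\mathbf Y$ with $|\mathbf Y|\le1$, then $|\mathcal E[\mathbf Y\cdot\mathbf w_k]|$ is negligible.*

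**Proof:** Uniformity is automatic, because the worst indices for each $m$ can be built into the algorithm. We describe a simulator that turns samples $(\mathbf y,\xi)$ into a video.

It draws $\mathbf w_1,\dots,\mathbf w_{k-1}$ and computes $\mathbf v=A_1\mathbf X_{k-1}+A_2\mathbf X_{k-2}$. It also draws $\rho$ with the law of $|\mathbf w_k|$, and a uniformly random $m\times n$ matrix $U$ with orthonormal columns.

For each normal $j$ it draws $\theta_j$ uniformly from $[1,1+1/n]$. It then reads samples, accepting each with probability $\exp(-(\theta_j^2-1)|\mathbf y|^2/2)$, until one is accepted. The acceptance rate is $\theta_j^{-n}>1/3$, so $m$ trials suffice except with negligible probability. The accepted sample $(\mathbf y_j,\xi_j)$ has $\mathbf y_j\sim N(0,I_n/\theta_j^2)$, and the conditional law of $\xi_j$ given $\mathbf y_j$ is unchanged.

With a fresh $\mathbf g_j\sim N(0,I_m)$, the simulator sets

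$$\mathbf h_j=\theta_jU\mathbf y_j+(I-UU^T)\mathbf g_j,\qquad\tau_j=\frac{\theta_j\rho b}{\sqrt n},\qquad\zeta_j=\frac{\mathbf h_j\cdot\mathbf v}{\tau_j}+\xi_j\pmod1 .$$

It builds frame $k$ from these spacings and phases as in figure 2. Earlier frames are generated from the known earlier states. Later frames are free, and require only fresh norms $|\mathbf w_{k+1}|,\dots,|\mathbf w_t|$. Clutter is generated as it is read.

Given $U$ and the $\theta_j$, the $\mathbf h_j$ are independent $N(0,I_m)$ vectors. They are therefore independent of $U$ and the $\theta_j$.

If the samples are periodic with secret $\mathbf u$, define $\mathbf w_k=\rho U\mathbf u$. This is $N(0,I/m)$ and is independent of the $\mathbf h_j$, the $\theta_j$ and the earlier states. Moreover

$$b\,\mathbf h_j\cdot\mathbf w_k/\tau_j=\sqrt n\;\mathbf y_j\cdot\mathbf u .$$

By (4), $\zeta_j$ is precisely the locked phase for $\mathbf X_k=\mathbf v+b\mathbf w_k$, and the output is $V_k$. If the samples are null, the $\zeta_j$ are independent and uniform, and the output is $V_{k-1}$. This proves (a).

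For (b), run the given algorithm on the simulated video and form $\mathbf Z=\rho U^T\mathbf Y\in\mathbb R^n$, for which $\mathcal E|\mathbf Z|^2\le1$. Let $\boldsymbol\mu(\mathbf u)$ be its mean when the secret is $\mathbf u$.

For any orthogonal matrix $O$, replace $\mathbf u$ by $O\mathbf u$, each $\mathbf y$ by $O\mathbf y$, and $U$ by $UO^T$. The video is unchanged and $\mathbf Z$ becomes $O\mathbf Z$. Hence $\boldsymbol\mu(O\mathbf u)=O\boldsymbol\mu(\mathbf u)$, which forces $\boldsymbol\mu(\mathbf u)=\alpha\mathbf u$ for a constant $\alpha$. Up to a negligible error, $\alpha=\mathcal E[\mathbf Y\cdot\mathbf w_k]$.

Suppose that $|\alpha|\ge m^{-d}$ for a fixed $d$ and infinitely many $m$. By changing the sign of $\mathbf Y$, take $\alpha>0$. Average $\mathbf Z$ over $\lceil m^{2d+2}\rceil$ independent runs with the same secret, and normalise to a unit vector $\hat{\mathbf u}$. By Chebyshev's inequality, $|\hat{\mathbf u}-\mathbf u|\le2m^{-3/4}$ with probability $1-o(1)$. On a fresh periodic sample, the statistic $\cos2\pi(\xi-\sqrt n\,\mathbf y\cdot\hat{\mathbf u})$ then has mean

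$$\exp\big(-2\pi^2(\beta^2+n|\hat{\mathbf u}-\mathbf u|^2)\big)=1-o(1).$$

On a null sample its mean is zero, whatever $\hat{\mathbf u}$ may be. Averaging it over $m$ fresh samples distinguishes the two cases, which is a contradiction. ∎

### C.2 Proof of theorem 4

Put $S=r_t\log m$ and project $\hat{\mathbf X}_t$ onto the ball of radius $S$. This cannot increase the error when $|\mathbf X_t|\le S$, and otherwise leaves an error of at most $2|\mathbf X_t|$. The mean square error therefore rises only negligibly, and we may assume $|\hat{\mathbf X}_t|\le S$. Now

$$\mathcal E|\hat{\mathbf X}_t-\mathbf X_t|^2\ge r_t^2-2\,\mathcal E[\hat{\mathbf X}_t\cdot\mathbf X_t],$$

and

$$\mathcal E[\hat{\mathbf X}_t\cdot\mathbf X_t]=bS\sum_{k=1}^t\|\Psi_{t-k}\|\;\mathcal E[\mathbf Y_k\cdot\mathbf w_k],\qquad \mathbf Y_k=\frac{\Psi_{t-k}^T\hat{\mathbf X}_t}{S\|\Psi_{t-k}\|},\tag{8}$$

omitting terms with $\Psi_{t-k}=0$. Each $\mathbf Y_k$ is efficiently computable and has length at most 1.

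Let $\ell=\min(t,\lceil D\log^2m\rceil)$ and $k_0=t-\ell+1$. By stability, the terms of (8) with $k<k_0$ have a negligible sum.

Fix $k\ge k_0$. Truncating $\mathbf Y_k\cdot\mathbf w_k$ to $[-2,2]$ changes its mean negligibly, whichever video is used. The mean is then bounded in three steps.

1. By lemma 7, passing from the true video to $V_t$ changes it by at most $4\delta_\ell$.
2. By lemma 8(a), passing successively to $V_{t-1},\dots,V_k$ changes it negligibly. At each of those steps the distinguisher is allowed to know $\mathbf w_k$, and so can evaluate $\mathbf Y_k\cdot\mathbf w_k$.
3. By lemma 8(b), its value under $V_k$ is negligible.

Hence $|\mathcal E[\mathbf Y_k\cdot\mathbf w_k]|\le5\delta_\ell$ for the true video. By hypothesis $\delta_\ell\le m^{-0.2\epsilon}\sqrt\ell$. Using (2) and (5) in (8),

$$\mathcal E[\hat{\mathbf X}_t\cdot\mathbf X_t]=O\big(r_t^2\,D^{5/2}m^{-0.2\epsilon}\log^2m\big)=O\big(r_t^2\,m^{-0.075\epsilon}\log^2m\big)=o(r_t^2),$$

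as required. ∎

### C.3 Proof of theorem 5

Take $k_0=1$ and $t=T$. By lemma 7, the true video is within $\delta_T\le m^{-0.2\epsilon}$ of $V_T$ in total variation, and pure clutter is within the same distance of $V_0$. By $T$ applications of lemma 8(a), an efficient algorithm has negligible advantage in distinguishing $V_T$ from $V_0$. Its total advantage is therefore $o(1)$.

For the converse, count all features in $[-R,R]$, where $R=2D^{3/2}b\log^2m$. By (2) and (3), this interval contains every true feature except with negligible probability. In pure clutter the count is Poisson with mean $2R\lambda TM$. The object adds an independent binomial variate with mean $TMp$. The hypothesis gives

$$\frac{(TMp)^2}{TM(2R\lambda+p)}\to\infty,$$

so, by Chebyshev's inequality, a threshold midway between the two means has probability of error $o(1)$. ∎
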